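# Learning sparse recovery weights without ground truth from a single Gaussian matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learned weights let sparse recovery methods such as OMP-Net work with fewer measurements than their unweighted versions. Training uses ground-truth signals, which unweighted methods cannot supply in that regime. We show that ground truth is unnecessary for $s$-sparse signals in $\mathbb{R}^N$ with arbitrary supports, arbitrary magnitudes and independent random signs, all measured by one Gaussian matrix with $m\gtrsim s+\log^3N$ rows. Our algorithm sees only the measurements and solves two convex programs per signal. Fix $\varepsilon,\delta>0$. If the supports lie in an unknown set of $K$ indices, then $(2+\varepsilon)s\log(K/s)+O(s\log\log N)$ rows suffice to recover all but $\delta n+O(K\log N/m)$ of $n$ signals in expectation. Recovery is exact without noise, and noise is amplified by at most $O(\sqrt{\log N})$. More generally, the algorithm matches the measurement count of weighted basis pursuit with any weights chosen independently of the matrix, up to a factor $1+O(\varepsilon)$ and $O(s\log\log N)$ extra rows. From noiseless i.i.d. data supported in an unknown set, it also gives weights for OMP that nearly match the oracle weights.**

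***Index Terms*—Weighted sparse recovery, self-supervised learning, OMP, multiplicative weights**

## I. Introduction

Basis pursuit needs about $2s\log(N/s)$ Gaussian measurements to recover an $s$-sparse vector in $\mathbb{R}^N$ when $s\ll N$ [3]. Fewer suffice if some indices are known to be more likely than others. Mohammad-Taheri, Colbrook and Brugiapaglia proposed to learn this knowledge by unrolling weighted Orthogonal Matching Pursuit (OMP) into a network, OMP-Net [1], [2]. In their experiments the supports lie in a hidden set of $K$ indices, and there are too few measurements for OMP. The trained network comes close to an oracle that knows the set.

Their training uses pairs of measurements and true signals. In many applications, however, the only data come from the undersampled device itself. One then needs weights to decode the signals, and decoded signals to learn the weights. Two questions follow. How many measurements can learned weights save, and can the saving be obtained without ground truth?

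We answer both questions to leading order for weighted $\ell^1$ recovery, assuming one Gaussian matrix with $m\gtrsim s+\log^3N$ rows and signals with independent random signs. Our contributions are as follows:

- We give an algorithm that learns weights from measurements alone. Apart from a small fraction and a learning period, it recovers every signal for which $m$ slightly exceeds twice the description length of its support, plus $O(s\log\log N)$ (Theorem 1).
- We show that weighted basis pursuit cannot beat this description length with any weights chosen independently of the matrix (Theorem 2).
- For noiseless i.i.d. signals supported in a hidden set, we obtain weights for OMP that nearly match the oracle of [1] (Corollary 2).
- We show that the sign assumption cannot simply be dropped. In the strongly undersampled regime, our learning period is also nearly optimal among stable methods (Proposition 1).

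## II. Background

We observe
$$y^{(t)}=Ax^{(t)}+e^{(t)},\qquad t=1,\dots,n. \tag{1}$$
The matrix $A\in\mathbb{R}^{m\times N}$, with $N\ge3$, has independent $\mathcal N(0,1/m)$ entries and columns $a_j$. It is drawn once. We assume the following.

- The supports $S_t$ of the signals satisfy $1\le|S_t|\le s\le N$. The supports and magnitudes are arbitrary, but fixed independently of $A$ and of the signs.
- The signs of the nonzero entries are uniform, mutually independent, and independent of $A$.
- The noise $e^{(t)}$ may depend arbitrarily on $A$ and $x^{(1)},\dots,x^{(t)}$, but not on later signs. Its size is unknown.

Logarithms are natural, and $z_+=\max\{z,0\}$.

### A. Weighted sparse recovery

Weighted basis pursuit minimizes $\|z\|_{1,w}=\sum_jw_j|z_j|$ subject to $Az=y$. Likely indices receive small weights, and $w_j=\infty$ excludes an index. The choice of weights for a known distribution is studied in [4], [5].

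Weighted OMP (WOMP) repeatedly selects the index of the largest entry of $|WA^\top(y-Az)|$, and then refits $z$ by least squares on the selected indices. If the supports lie in $\Omega$, with $|\Omega|=K$, the oracle weights of [1] are $W=\operatorname{diag}(\mathbb 1_\Omega)$. With these weights, order $s\log K$ measurements suffice for recovery in $s$ iterations [6].

### B. Learning from measurements alone

Joint recovery of signals with a common support benefits from random coefficients [7], but those guarantees need the common support to have fewer than $m$ elements. Sparse Bayesian learning [8] and covariance methods [9] can identify larger active sets. They use the $m(m+1)/2$ second moments of $y$, and their reach is of order $m^2$ indices. Larger sets can be identified if each signal has its own independent matrix [10].

Recursive methods such as [11] start from a good support estimate. For general signal models, learning from one incomplete operator is impossible without further assumptions [12]. To our knowledge, no earlier result reaches the oracle measurement count with one matrix, no labels and no restriction on $K$.

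### C. Initialization and dependence: the main challenges

Let $x$ have equal magnitudes, and let $m\ll s\log N$. Roughly $Ne^{-m/(2s)}$ wrong columns correlate with $y$ as strongly as a correct one. A failed reconstruction therefore need not contain any correct index, and counting the indices in such reconstructions does not start the learning process.

Moreover, weights learned from (1) depend on $A$. They may favor exactly those wrong columns that resemble the right ones, so the usual independence arguments do not apply.

We address the first problem by learning from dual variables, which remain informative when decoding fails. We address the second with estimates on $A$ that hold for all weights at once.

## III. Main results

### A. Label-free reweighting

Fix $\varepsilon,\delta\in(0,1)$ and put $L=C_0\delta^{-1}\log N$, where $C_0$ depends only on $\varepsilon$ and is given in Section IV. For positive weights $w$, define the convex set
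$$\mathcal F(w)=\Big\{\lambda\in\mathbb{R}^m:\ \|\lambda\|_2\le2\sqrt m,\ \ |a_j^\top\lambda|\le w_j\ \ \forall j,\ \ \sum_{j=1}^N e^{((a_j^\top\lambda)^2-w_j^2)/2}\le2s\Big\}.$$

The algorithm, which we call Label-Free Reweighting (LFR), starts from $q^{(1)}_j=s/N$. In round $t$ it sets $w_j=\sqrt{2\log(L/q_j^{(t)})}$ and computes

$$\hat x^{(t)}\in\operatorname*{argmin}_{z\in\mathbb{R}^N}\ \|z\|_{1,w}+3\sqrt m\,\|y^{(t)}-Az\|_2, \tag{LFR.1}$$

$$\lambda^{(t)}\in\operatorname*{argmax}_{\lambda\in\mathcal F(w)}\ \langle\lambda,y^{(t)}\rangle,\qquad c^{(t)}=A^\top\lambda^{(t)}, \tag{LFR.2}$$

$$q^{(t+1)}_j=q^{(t)}_j+\frac{\rho^{(t)}_j}{n},\qquad \rho^{(t)}_j=e^{((c^{(t)}_j)^2-w_j^2)/2}. \tag{LFR.3}$$

Step (LFR.1) is the weighted square-root LASSO [15]. The vector $\rho^{(t)}$ has entries in $[0,1]$ and sum at most $2s$. It is a soft label that stands in for the unavailable indicator of $S_t$. The update is multiplicative in $q$, in the spirit of Winnow [13] and Soft-Bayes [14].

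A *profile* is a vector $p\in[0,1]^N$ with $\sum_jp_j\le s$. It assigns to a support the description length
$$\ell_p(S)=\sum_{j\in S}\log\frac1{\bar p_j},\qquad \bar p_j=\max\{p_j,s/N\}.$$
For example, if $p_j$ is the fraction of supports containing $j$, then the average of $\ell_p(S_t)$ is at most $\sum_jp_j\log(1/p_j)$. The algorithm is given no profile.

*Theorem 1 (LFR competes with every profile):* There is a constant $C$, depending only on $\varepsilon$, with the following property. Assume the model of Section II and
$$m\ge C\big(s+\log^3(N/\delta)\big). \tag{2}$$
Let $p$ be any profile with at most $K$ nonzero entries. Call round $t$ a *mistake* if
$$m\ge(2+\varepsilon)\big(\ell_p(S_t)+2s\log L\big) \tag{3}$$
and yet $\|\hat x^{(t)}-x^{(t)}\|_2>C\sqrt{\log N}\,\|e^{(t)}\|_2$. Then the expected number of mistakes is at most
$$\delta n+\frac{48K\log N}{\varepsilon m}. \tag{4}$$

*Remark 1:* Suppose that all supports lie in an unknown set $\Omega$ of size $K\ge s$. With $p=(s/K)\mathbb 1_\Omega$, condition (3) holds in every round once
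$$m\ge(2+\varepsilon)\,s\,\big(\log(K/s)+2\log L\big). \tag{5}$$
The fraction of mistakes is small as soon as the total number $nm$ of measurements is a large multiple of $K\log N$. The size $K$ may far exceed $m^2$.

*Remark 2:* Both programs are convex, with at most $N+m$ variables and $O(N)$ constraints. They need not be solved exactly. If the computed points are feasible and within $\xi$ of the optimal values, the proof gives the same result with $\|e^{(t)}\|_2+\xi/\sqrt m$ in place of $\|e^{(t)}\|_2$.

### B. Comparison with the best weights

The next result shows that profiles account for everything that fixed weights can achieve in basis pursuit.

*Theorem 2 (successful weights define a profile):* Let $m_0\ge s$, and let $w\in(0,\infty]^N$ be deterministic with $K$ finite entries. There is a profile $p$ with at most $K$ nonzero entries and the following property. Suppose that weighted basis pursuit with $m_0$ Gaussian measurements recovers a fixed nonzero $s$-sparse vector with probability at least $1/2$. Then its support $S$ satisfies
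$$2\ell_p(S)\le(\sqrt{m_0}+5\sqrt s)^2+2s\log(251\,m_0/s). \tag{6}$$

The right side of (6) is at most $(1+\varepsilon)m_0+O_\varepsilon(s)$. Substituting this in (3) gives the following.

*Corollary 1 (the price of missing labels):* Let $w$, $K$ and $m_0$ be as in Theorem 2. Assume the model of Section II, condition (2), and
$$m\ge(1+2\varepsilon)m_0+C's\log L,$$
where $C'$ depends only on $\varepsilon$. Consider the signals that weighted basis pursuit with weights $w$ recovers with probability at least $1/2$ from $m_0$ noiseless Gaussian measurements. Without knowing $w$, LFR satisfies the error bound of Theorem 1 on these signals, with an expected number of exceptions at most (4).

*Remark 3:* The constant $2$ in (5) is the best possible for fixed weights. Indeed, every profile satisfies
$$\sum_Se^{-\ell_p(S)}\le\prod_j(1+\bar p_j)\le e^{2s}.$$
Among any half of the $s$-subsets of $\Omega$, one therefore has $\ell_p(S)\ge s\log(K/s)-2s-1$. By (6), weights that succeed on half of these subsets need $m_0\ge(2-o(1))s\log(K/s)$ as $K/s\to\infty$. LFR attains this leading term whenever $\log(K/s)\gg\log\log N$ and $s\log(K/s)\gg\log^3N$.

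### C. OMP weights without ground truth

In the noiseless case, *accept* $\hat x^{(t)}$ if it is $s$-sparse and $A\hat x^{(t)}=y^{(t)}$. Any $2s$ columns of $A$ are almost surely independent, so accepted estimates are exact. They can serve as labels for any supervised method, including the training of OMP-Net. For a hidden set, a simple rule is enough.

*Corollary 2 (nearly oracle weights for WOMP):* Let the signals be noiseless and i.i.d., with independent random signs and exactly $s$ nonzero entries, all in an unknown set $\Omega$ of size $K$. Assume (2), (5) and $n\ge8(K+\log(1/\delta))/\delta$. Let $\hat\Omega$ be the union of the accepted supports.

Run $s$ iterations of WOMP on a new signal from the same distribution, with the same matrix $A$. The failure probability with $W=\operatorname{diag}(\mathbb 1_{\hat\Omega})$ exceeds that with the oracle weights by at most $6\delta$. Probabilities are over $A$, the training signals and the new signal.

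### D. Limits for arbitrary decoders

The following counting bound is in the spirit of [21].

*Proposition 1 (many distinct signals are needed):* Let $D\ge1$ and $n=BM$. Draw $B$ independent uniform $s$-subsets of $\{1,\dots,N\}$. Use each as the support of a block of $M$ signals with entries $\pm s^{-1/2}$. There is an admissible noise such that every estimator based on $A$ and all the measurements satisfies, for each $t$,
$$\mathbb P\big(\|\hat x^{(t)}-x^{(t)}\|_2\le D\|e^{(t)}\|_2\big)\le(17D)^{Mm}(4s/N)^{s/2}+Me^{-m/2}.$$
If the signals within each block are identical, the bound holds with $M$ replaced by $1$.

*Remark 4:* Take $D=C\sqrt{\log N}$ and $s\le\sqrt N$, assume (2), and let $m\ll s\log N/\log\log N$. Then no method without prior information stably decodes a single signal. Repeating that signal does not help, so some diversity, such as random signs, is necessary.

With fresh signs and $K=Bs$, almost every signal is still lost if $n\ll K\log N/(m\log\log N)$. The second term of (4) is thus optimal in this regime up to a factor of order $\log\log N$. An example is $s\approx\log^3N$ and $K\approx\log^{10}N$, where Theorem 1 needs only $m=O(s\log\log N)$.

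## IV. Proofs

Set
$$\theta=\frac{\varepsilon}{24},\quad C_0=\frac{48}{\theta}e^{2+2/\theta},\quad \Lambda=\log\frac{16N}{\delta},\quad k=\Big\lfloor\frac{m}{100\log N}\Big\rfloor,\quad r^2=(1-5\theta)m.$$
Whenever we invoke (2), its constant is taken sufficiently large in terms of $\varepsilon$.

The constraints in $\mathcal F(w)$ give $s/N\le q_j^{(t)}\le2$ and $\sum_jq_j^{(t)}\le3s$ for $t\le n+1$. Hence the weights always satisfy
$$4\le w_j^2\le2\log(LN/s)\le C_1\Lambda,\qquad \sum_je^{-w_j^2/2}\le\frac{3s}{L}, \tag{7}$$
where $C_1$ depends only on $\varepsilon$. In particular $0\in\mathcal F(w)$, so the algorithm is well defined.

### A. Properties of the matrix

For a support $S$ and $j\notin S$, write $b_j=(A_S^\top A_S)^{-1}A_S^\top a_j\in\mathbb{R}^S$.

*Lemma 1:* Fix $S$ with $1\le|S|\le s$. With probability at least $1-\delta/4$, the following hold.

(i) $(A_S^\top A_S)^{-1}\preceq(1+\theta)I$ and $\|A_S\|_2\le3/2$.

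(ii) For all $h\in\mathbb{R}^N$, we have $\|h\|_2\le2\|Ah\|_2+4k^{-1/2}\|h_{S^c}\|_1$.

(iii) For all $J\subseteq S^c$,
$$\sum_{i\in S}\Big(\sum_{j\in J}b_{ji}^2-\frac{(1+\theta)^2|J|}{m}\Big)_+\le\frac{3(s+|J|\Lambda)}{\theta m}.$$

*Proof:* The singular values of any fixed $d\le m$ columns lie within $\sqrt{d/m}+u$ of $1$, except with probability $2e^{-mu^2/2}$ [19, Ch. 9]. Taking $u=\theta/8$ gives (i).

Next take $u=1/4$, and apply a union bound over the sets $T\subseteq S^c$ of size $\min\{k,|S^c|\}$. Except with probability $2N^ke^{-m/32}\le2e^{-m/50}$, every $A_{S\cup T}$ with $|T|\le k$ has its singular values in $[1/2,3/2]$. By (2), the two failure probabilities sum to at most $\delta/8$.

Split $S^c$ into blocks $T_1,T_2,\dots$ of size $k$, in decreasing order of $|h_j|$. Then $\sum_{l\ge2}\|h_{T_l}\|_2\le k^{-1/2}\|h_{S^c}\|_1$, and
$$\tfrac12\|h_{S\cup T_1}\|_2\le\|Ah\|_2+\tfrac32\sum_{l\ge2}\|h_{T_l}\|_2.$$
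This proves (ii).

For (iii), condition on an $A_S$ satisfying (i). The vectors $b_j$ are then independent centered Gaussians with covariance at most $(1+\theta)I/m$. For fixed $J$, put
$$F=\exp\Big(\frac\theta2\sum_{i\in S}\Big(\frac{m}{1+\theta}\sum_{j\in J}b_{ji}^2-(1+\theta)|J|\Big)_+\Big).$$
This is a convex function of $(b_j)_{j\in J}$. Add independent centered Gaussians so that each covariance becomes $(1+\theta)I/m$. By Jensen's inequality, this can only increase $\mathbb EF$.

The rescaled inner sums are now independent $\chi^2_{|J|}$ variables. Since $-\log(1-\theta)\le\theta+\theta^2$,
$$\mathbb E\,e^{\frac\theta2(\chi^2_{|J|}-(1+\theta)|J|)_+}\le1+\big((1-\theta)^{-1/2}e^{-\theta(1+\theta)/2}\big)^{|J|}\le2.$$
Thus $\mathbb EF\le2^s$. By Markov's inequality, (iii) fails for this $J$ with probability at most $e^{-|J|\Lambda}$. The sum over nonempty $J$ is at most $\sum_{l\ge1}(\delta/16)^l\le\delta/8$. ∎

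### B. A certificate for arbitrary weights

We start from the least-squares certificate with random signs [16], [17]. We then correct its few large entries using restricted isometry, an idea from [18]. The weights below may depend on $A$ in any way.

*Lemma 2:* Fix $A$ satisfying the conclusions of Lemma 1, and $w$ satisfying (7). Fix $v\in\mathbb{R}^S$ with $0\le v_i\le w_i$ and $\|v\|_2\le r$. Let $\sigma\in\{\pm1\}^S$ be uniform. With probability at least $1-\delta/4$, there is $\lambda\in\mathcal F(w)$ such that
$$a_i^\top\lambda=\sigma_iv_i\quad(i\in S),\qquad |a_j^\top\lambda|\le w_j-1\quad(j\notin S). \tag{8}$$

*Proof:* Let $\lambda^0=A_S(A_S^\top A_S)^{-1}(\sigma_iv_i)_{i\in S}$ and $d=A^\top\lambda^0$. Then $d_i=\sigma_iv_i$ on $S$, and $\|\lambda^0\|_2\le\sqrt m$. For $j\notin S$, the entry $d_j=\sum_i\sigma_iv_ib_{ji}$ is a Rademacher sum with variance $\nu_j=\sum_iv_i^2b_{ji}^2$.

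*a) Few variances are large.* Let $J=\{j\notin S:\nu_j>1-\theta\}$ and $\Delta=3C_1\Lambda s/(\theta m)$. By Lemma 1(iii), (7) and (2),
$$\sum_{j\in J}\nu_j\le(1+\theta)^2(1-5\theta)|J|+\frac{3C_1\Lambda(s+|J|\Lambda)}{\theta m}\le(1-2\theta)|J|+\Delta.$$
The left side is at least $(1-\theta)|J|$. Hence both $|J|$ and $\sum_{j\in J}\nu_j$ are at most $\Delta/\theta$. By (2), this is at most $\min\{s/2,\Lambda\}$.

By Hoeffding's inequality, $d_j^2\le2\Lambda\nu_j$ for all $j\notin S$, except with probability $\delta/8$. On this event,
$$\sum_{j\in J}d_j^2\le2\Lambda^2\le k/32. \tag{9}$$

*b) The other entries have a small exponential sum.* Put
$$Y=\sum_{j\notin S\cup J}e^{((|d_j|+2)^2-w_j^2)/2}.$$
We have $(|d_j|+2)^2\le(1+\theta)d_j^2+4+4/\theta$. The even moments of a Rademacher sum are at most those of a Gaussian with the same variance. For $j\notin S\cup J$, it follows that
$$\mathbb E\,e^{(1+\theta)d_j^2/2}\le(1-(1+\theta)\nu_j)^{-1/2}\le1/\theta.$$
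By (7), $\mathbb EY\le3se^{2+2/\theta}/(\theta L)=\delta s/(16\log N)$. So, except with probability $\delta/8$,
$$Y\le\frac{s}{2\log N}\le\min\{s/2,\ k/32\}. \tag{10}$$

*c) Correction.* Assume (9) and (10). Define $u_S=0$, and $u_j=\operatorname{sign}(d_j)(|d_j|-w_j+2)_+$ for $j\notin S$. Then $|u_j|\le|d_j|$, because $w_j\ge2$. If $u_j\ne0$, we also have
$$u_j^2\le e^{u_j^2/2}\le e^{((|d_j|+2)^2-w_j^2)/2}.$$
Using the first bound on $J$ and the second elsewhere gives $\|u\|_2^2\le k/16$.

By Lemma 1(ii), every $h$ now satisfies
$$\langle u,h\rangle\le\tfrac12\sqrt k\,\|Ah\|_2+\|h_{S^c}\|_1.$$
The right side is the support function of the compact convex set
$$\{A^\top\lambda^1+g:\ \|\lambda^1\|_2\le\sqrt k/2,\ g_S=0,\ \|g\|_\infty\le1\}.$$
Hence $u=A^\top\lambda^1+g$ for such a pair $(\lambda^1,g)$.

Set $\lambda=\lambda^0-\lambda^1$. Then $\|\lambda\|_2\le2\sqrt m$ and $A^\top\lambda=d-u+g$. The entries on $S$ are unchanged, while for $j\notin S$,
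$$|a_j^\top\lambda|\le\min\{|d_j|,w_j-2\}+1.$$
This proves (8). In the exponential sum defining $\mathcal F(w)$, the set $S$ contributes at most $s$, the set $J$ at most $|J|\le s/2$, and the other indices at most $Y\le s/2$. So $\lambda\in\mathcal F(w)$. ∎

### C. Each round gives recovery or evidence

Consider one round and drop the index $t$. If $\|w_S\|_2\le r$, set $v=w_S$ and $\mu=0$. Otherwise set
$$v_i=\min\{w_i,|x_i|/\mu\},\qquad i\in S,$$
with $\mu>0$ chosen so that $\|v\|_2=r$. Such a $\mu$ exists by continuity. In both cases $v$ does not depend on the signs of $x$.

*Lemma 3:* Suppose that $A$ satisfies the conclusions of Lemma 1, and that some $\lambda\in\mathcal F(w)$ satisfies (8) with $\sigma=\operatorname{sign}(x_S)$. Then
$$\|\hat x-x\|_2\le C\sqrt{\log N}\,\|e\|_2\qquad\text{or}\qquad\|c_S\|_2^2>(1-6\theta)m.$$

*Proof:* Suppose that $\|c_S\|_2^2\le(1-6\theta)m=r^2-\theta m$. Comparing the maximizer in (LFR.2) with $\lambda$ gives
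$$\sum_{i\in S}|x_i||c_i|\ge\sum_{i\in S}|x_i|v_i-4\sqrt m\,\|e\|_2.$$
If $\mu>0$, then $v_i$ maximizes $|x_i|z-\mu z^2/2$ over $z\in[0,w_i]$. Since $|c_i|\le w_i$,
$$\frac{\mu\theta m}{2}\le\frac\mu2\big(r^2-\|c_S\|_2^2\big)\le\sum_{i\in S}|x_i|(v_i-|c_i|)\le4\sqrt m\,\|e\|_2.$$
Thus $\mu\sqrt m\le8\|e\|_2/\theta$, and this also holds when $\mu=0$.

Write $x=x'+x''$, where $x'$ keeps the entries with $v_i=w_i$. The other nonzero entries have $|x_i|=\mu v_i$, so $\|x''\|_2\le8\|e\|_2/\theta$. By Lemma 1(i), $y=Ax'+e'$ with $\|e'\|_2\le13\|e\|_2/\theta$.

Let $h=\hat x-x'$. By (8),
$$\|x'\|_{1,w}=\langle\lambda,Ax'\rangle,\qquad \|\hat x\|_{1,w}\ge\langle\lambda,A\hat x\rangle+\|h_{S^c}\|_1.$$
Comparing $\hat x$ with $x'$ in (LFR.1) therefore yields
$$\|h_{S^c}\|_1+\langle\lambda,Ah\rangle+3\sqrt m\,(\|Ah\|_2-\|e'\|_2)\le3\sqrt m\,\|e'\|_2.$$
Since $\|\lambda\|_2\le2\sqrt m$, we get $\|h_{S^c}\|_1+\sqrt m\|Ah\|_2\le6\sqrt m\|e'\|_2$. Lemma 1(ii) then gives $\|h\|_2\le24\sqrt{m/k}\,\|e'\|_2$. Finally, $m/k\le200\log N$ and $\|\hat x-x\|_2\le\|h\|_2+\|x''\|_2$. ∎

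### D. The total evidence is bounded

*Lemma 4:* For every run of LFR and every profile $p$ with at most $K$ nonzero entries,
$$\sum_{t=1}^n\sum_{j=1}^N\Big(\frac{(c_j^{(t)})^2}{2}-\log\frac{L^2}{\bar p_j}\Big)_+\le\Big(K+\frac{ns}{L}\Big)\log(2N).$$

*Proof:* If $p_j<s/N$, the terms with index $j$ vanish, because $(c_j^{(t)})^2/2\le\log(LN/s)$ by (7).

Otherwise $\bar p_j=p_j$. Put $z_t=e^{(c_j^{(t)})^2/2}/(nL)$. Then (LFR.3) reads $q_j^{(t+1)}=q_j^{(t)}(1+z_t)$, so
$$\sum_t\log(1+z_t)=\log\frac{q_j^{(n+1)}}{q_j^{(1)}}\le\log(2N).$$
Let $\alpha_j=\max\{1,np_j/L\}$. By Bernoulli's inequality,
$$\alpha_j\log(1+z_t)\ge\log(1+\alpha_jz_t)\ge\Big(\frac{(c_j^{(t)})^2}{2}-\log\frac{L^2}{p_j}\Big)_+.$$
Index $j$ thus contributes at most $\alpha_j\log(2N)$. The numbers $\alpha_j$ with $p_j>0$ sum to at most $K+ns/L$. ∎

*Proof of Theorem 1:* Call round $t$ *good* if the hypotheses of Lemma 3 hold. Its weights, and hence its vector $v$, are determined by $A$, the magnitudes and the earlier measurements. Conditionally on these, the signs of $x^{(t)}$ are uniform. By Lemmas 1 and 2, the expected number of rounds that are not good is at most $\delta n/2$.

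Now let $t$ be a good round that is a mistake. Lemma 3 gives $\|c^{(t)}_{S_t}\|_2^2>(1-6\theta)m$. Also $1/(2+\varepsilon)\le1/2-4\theta$. By (3), this round contributes at least
$$\tfrac12\|c^{(t)}_{S_t}\|_2^2-\ell_p(S_t)-2s\log L\ge\theta m$$
to the sum in Lemma 4. The number of such rounds is therefore at most
$$\frac{(K+ns/L)\log(2N)}{\theta m}\le\frac{48K\log N}{\varepsilon m}+\frac{\delta n}{2}.$$
Here we used $\theta m\ge s$ and $L\ge4\delta^{-1}\log N$. Adding the two counts gives (4). ∎

### E. The remaining results

*Proof of Theorem 2:* Discard the indices with infinite weight, and set $p_j=0$ on them. For a standard normal $\gamma$, let $\psi(z)=\mathbb E(|\gamma|-z)_+^2$. This is the function that governs the $\ell^1$ phase transition [22].

If $K\le100m_0$, let $\tau_0=0$. Otherwise choose $\tau_0>0$ with $\sum_j\psi(\tau_0w_j)=100m_0$. In both cases,
$$p_j=\frac{s}{100m_0}\,\psi(\tau_0w_j)$$
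defines a profile. Since $\psi(z)\ge\mathbb P(z+1\le\gamma\le z+2)\ge e^{-(z+2)^2/2}/\sqrt{2\pi}$,
$$2\ell_p(S)\le(\tau_0\|w_S\|_2+2\sqrt s)^2+2s\log(251m_0/s). \tag{11}$$

It remains to bound $\tau_0\|w_S\|_2$. Rescale the measurement matrix to a matrix $G$ with standard normal entries. If recovery succeeds, linear programming duality gives a unit vector $u$ and a number $\tau>0$ with $|(G^\top u)_j|\le\tau w_j$ for all $j$, and with equality on $S$. Except with probability $e^{-2}$,
$$\tau\|w_S\|_2\le\|G_S\|_2\le\sqrt{m_0}+\sqrt s+2. \tag{12}$$

Suppose that $\tau_0>0$, and let $Q=\prod_j[-\tau_0w_j,\tau_0w_j]$. If $\tau\le\tau_0$, then the quantity
$$\Phi=\min_{\|u\|_2=1}\operatorname{dist}(G^\top u,Q)=\min_{\|u\|_2=1}\max_{\|h\|_2\le1}\big(u^\top Gh-\tau_0\|h\|_{1,w}\big)$$
is zero. Define $\phi$ by replacing $u^\top Gh$ with $\langle g,h\rangle+\|h\|_2\langle g',u\rangle$, where $g$ and $g'$ are independent standard Gaussian vectors. Gordon's min-max theorem states that $\mathbb P(\Phi<a)\le2\mathbb P(\phi\le a)$ for every $a$ [20]. Since $\phi\ge\operatorname{dist}(g,Q)-\|g'\|_2$, letting $a\downarrow0$ gives
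$$\mathbb P(\Phi=0)\le2\,\mathbb P\big(\operatorname{dist}(g,Q)\le\|g'\|_2\big).$$

The variable $\operatorname{dist}(g,Q)$ has second moment $100m_0$. Its variance is at most $1$, because it is a $1$-Lipschitz function of $g$. Its mean is thus at least $9\sqrt{m_0}$. Comparing both sides with $5\sqrt{m_0}$, the inequalities of Chebyshev and Markov give $\mathbb P(\Phi=0)\le2(1/16+1/25)<1/4$.

As $1/4+e^{-2}<1/2$, some successful outcome satisfies both $\tau>\tau_0$ and (12). Hence $\tau_0\|w_S\|_2\le\sqrt{m_0}+3\sqrt s$, which is also true when $\tau_0=0$. Inserting this in (11) proves (6). ∎

*Proof of Corollary 2:* For $T\subseteq\Omega$, let $\beta(T)$ be the probability that a new support is not contained in $T$. Let $\hat\beta(T)$ be the corresponding fraction of training supports.

If $\beta(T)>\delta$, Chernoff's inequality gives $\mathbb P(\hat\beta(T)<\beta(T)/2)\le e^{-n\delta/8}$. By a union bound over the $2^K$ subsets, $\beta(T)\le2\hat\beta(T)+\delta$ for all $T\subseteq\Omega$, except with probability $\delta$.

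Almost surely $\hat\Omega\subseteq\Omega$, and every exactly recovered signal is accepted. Theorem 1, applied conditionally on the supports and magnitudes, gives $\mathbb E\hat\beta(\hat\Omega)\le2\delta$. Hence $\mathbb E\beta(\hat\Omega)\le6\delta$.

Finally, suppose that the new support $S$ lies in $\hat\Omega$ and that the oracle succeeds in $s$ iterations. Then every index selected by the oracle lies in $S$. With ties broken by smallest index, restricting the candidates from $\Omega$ to $\hat\Omega$ changes no selection. ∎

*Proof of Proposition 1:* Take a $1/(4D)$-net of the ball of radius $2$ in $\mathbb{R}^m$, with at most $(17D)^m$ points. If $\|Ax^{(t)}\|_2\le2$, let the noise move $Ax^{(t)}$ to its nearest net point. Otherwise let the noise be zero. The second case occurs within a given block with probability at most $Me^{-m/2}$.

A successful estimate has error at most $1/4$. Let $T$ index its $s$ largest entries in magnitude. Pair the indices of $S_t\setminus T$ with those of $T\setminus S_t$. Each pair contributes at least $1/(2s)$ to the squared error, so $|T\cap S_t|\ge s/2$. For a fixed $T$, this event has probability at most $2^s(s/N)^{s/2}$.

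Condition on $A$, the other blocks and any randomness of the estimator. When all measurements of the block lie in the net, $T$ belongs to a fixed list of at most $(17D)^{Mm}$ sets. A union bound proves the claim. Identical signals give identical measurements, so in that case only one measurement vector counts. ∎

## V. Conclusion and extensions

For one Gaussian matrix and signals with independent random signs, the saving offered by weighted $\ell^1$ recovery can be obtained, to leading order, without ground truth. A round in which decoding fails still produces a dual vector with squared norm nearly $m$ on the unknown support. A multiplicative update can collect such evidence only a limited number of times before the weights are good enough.

We have not optimized the constants, and we make no claim about performance at the problem sizes used in [1]. We do not know whether the term $s\log\log N$ or the noise factor $\sqrt{\log N}$ is necessary. Our training uses convex programs, so it remains open whether gradient descent through Soft-OMP with a label-free loss has a similar guarantee. The proof of Theorem 1 uses Gaussianity only in Lemma 1. An analogue of that lemma for subsampled Fourier matrices would be the main step toward imaging with a fixed sampling pattern.
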